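# A Short Proof of the Universality of Lempel–Ziv Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feder, Merhav, and Gutman showed that a predictor built on Lempel–Ziv incremental parsing does asymptotically as well as every finite-state predictor, on every binary sequence. A short, self-contained proof is given for the same predictor. Exponential weighting over the possible states of a machine at the start of a phrase replaces the machine by a rule that looks only at the current phrase, and such rules are exactly what the Lempel–Ziv predictor learns. Markov approximation, empirical entropies, and extremal sequences are not needed. The excess fraction of errors over the best $S$-state predictor is at most $(3/4+\sqrt{(\ln S)/2})\sqrt{c/n}$, where $c=O(n/\log n)$ is the number of phrases in the first $n$ symbols.

**Index Terms**—Individual sequences, finite-state predictability, incremental parsing, exponential weighting.

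## I. INTRODUCTION

Suppose that the bits of an arbitrary sequence must be guessed one at a time, and that the guesses are to be compared with those of a finite-state (FS) machine designed with the whole sequence in hand. The main theorem of Feder, Merhav, and Gutman [1] says that one efficient scheme, the incremental parsing (IP) predictor, loses nothing in this comparison in the long run, whatever the sequence and whatever the number of states.

The proof in [1] has three stages. A counting rule is first compared with constant predictors, by identifying its worst sequence and evaluating its loss there. Markov predictors of high order are then shown to approximate FS predictors, by means of refined machines, empirical conditional entropies, Pinsker's inequality, and the chain rule. Last, the IP predictor is compared with Markov predictors. The Markov approximation was extended to other losses in [2]. Recent treatments, of logarithmic loss in [3] and of richer automata in [4], retain the entropy argument. If one asks only that *some* universal predictor exist, it is enough to aggregate a list of all machines [5], [6], but this says nothing about the IP predictor.

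The proof given here dispenses with the Markov stage. Within a phrase, all that a machine knows beyond the symbols of that phrase is the state in which it entered. There are only $S$ candidates for this state. A vote among them, weighted by their success so far *in the current phrase*, does nearly as well as the right one. The outcome of the vote is a fixed function of the position in the parsing tree, and the IP predictor competes with every such function because it keeps a counter at each position. The vote appears only in the analysis, and the predictor is unchanged.

The two estimates needed are standard in on-line learning, and each is proved below in a few lines. Lemma 1 is the analysis of "follow the regularized leader" with a quadratic penalty [7], a type of result that goes back to Hannan [8]. Lemma 2 is the exponential weighting bound of [9], [10]; see [5, Ch. 2]. Classifying phrases by the state of a machine is an idea of Ziv and Lempel [11], and averaging over a hidden initial state underlies the short-memory predictors of [12] for probabilistic sources. The decomposition into bins in Section V is that of [1]. What we have not seen elsewhere is the use of Lemma 2, phrase by phrase, to pass directly from machines to the parsing tree.

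The proof is complete at the end of Theorem 1. The two appendices contain by-products and are not used in it.

## II. FINITE-STATE PREDICTORS

We write the two symbols as $-1$ and $+1$. A randomized guess of a symbol $x$ is described by its mean $b\in[-1,1]$, and it is wrong with probability $(1-bx)/2$. Call $G=\sum_{t=1}^n b_tx_t$ the *gain* of the guesses $b_1,\dots,b_n$ on $x_1^n=x_1,\dots,x_n$. Then

$$\text{expected fraction of errors}=\frac12-\frac{G}{2n}. \tag{1}$$

An $S$-state predictor starts in a state $s_1\in\{1,\dots,S\}$ and operates by

$$\hat x_t=f(s_t)\in\{-1,+1\},\qquad s_{t+1}=g(x_t,s_t), \tag{2}$$

where time is indexed so that $s_t$ is the state just before $x_t$ is read. Randomizing $f$ cannot improve on the best deterministic choice, since the gain is linear in the values $f(s)$. Let $\pi_S(x_1^n)$ be the least fraction of errors of any such predictor on $x_1^n$. The *FS predictability* of an infinite sequence $\mathbf x$ is

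$$\pi(\mathbf x)=\lim_{S\to\infty}\limsup_{n\to\infty}\pi_S(x_1^n). \tag{3}$$

In order to recover the finite-length bound of [1] as well, let $\mu_k(x_1^n)$ be the least fraction of errors of a $k$th-order Markov rule $\hat x_t=F(x_{t-k},\dots,x_{t-1})$, with indices read modulo $n$. Logarithms written $\log$ are to base 2.

## III. SINGLE-STATE SEQUENTIAL PREDICTION

Let $[z]$ denote the point of $[-1,1]$ nearest to $z$. Having seen $m$ symbols with sum $D$, the *counting rule* guesses with mean

$$b=\left[\frac{D}{\sqrt{m+2}}\right]. \tag{4}$$

This is the rule of [1, (8), (9)]. There the mean of the guess is $[(\hat p-\frac12)/\epsilon]$, with $\hat p=\frac12+\frac{D}{2(m+2)}$ and $\epsilon=\frac1{2\sqrt{m+2}}$.

**Lemma 1:** Let $b_1,\dots,b_N$ be the guesses of the counting rule on $y_1,\dots,y_N\in\{-1,+1\}$, $N\ge1$. For every $u\in[-1,1]$,

$$\sum_{j=1}^N uy_j\le\sum_{j=1}^N b_jy_j+\frac32\sqrt N. \tag{5}$$

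*Proof:* Put $a_j=\sqrt{j+1}$ and

$$Q_j(u)=u(y_1+\dots+y_{j-1})-\frac{a_j}{2}u^2 .$$

By (4), $b_j$ maximizes $Q_j$ on $[-1,1]$; call the maximum $M_j$. In the expansion of $Q_j(u)$ about $b_j$, the linear term is therefore nonpositive for $u\in[-1,1]$, and so $Q_j(u)\le M_j-a_j(u-b_j)^2/2$. Since $a_{j+1}\ge a_j$,

$$
\begin{aligned}
Q_{j+1}(u)&\le Q_j(u)+uy_j\\
&\le M_j+b_jy_j+(u-b_j)y_j-\frac{a_j}{2}(u-b_j)^2\\
&\le M_j+b_jy_j+\frac1{2a_j}.
\end{aligned}
$$

Thus $M_{j+1}\le M_j+b_jy_j+1/(2a_j)$. Summing over $j$, and using $M_1=0$ and $Q_{N+1}(u)\le M_{N+1}$, gives

$$\sum_{j=1}^N(u-b_j)y_j\le\frac{a_{N+1}}2+\sum_{j=1}^N\frac1{2a_j}\le\frac{\sqrt{N+2}}2+\sqrt{N+1}-1 .$$

Finally, $\sqrt{N+2}\le\sqrt N+1$ and $\sqrt{N+1}\le\sqrt N+\frac12$. $\square$

## IV. TREE PREDICTORS

A *tree predictor* is a function $h$ from finite binary words, including the empty word, to $[-1,1]$. Its gain on a word $w=w_1\cdots w_\ell$ of length $|w|=\ell$ is

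$$G_h(w)=\sum_{i=1}^{\ell}h(w_1\cdots w_{i-1})\,w_i .$$

Fix an $S$-state machine $(f,g)$, and let $G_s(w)$ be its gain on $w$ when it is started in state $s$. One tree predictor can stand in for all starting states at once.

**Lemma 2:** For every $\eta>0$ there is a tree predictor $h$ such that, for all states $s$ and all words $w$,

$$G_s(w)\le G_h(w)+\frac{\ln S}{\eta}+\frac{\eta|w|}{2}. \tag{6}$$

*Proof:* Let $f_s(v)$ be the guess of the machine after it reads $v$ from state $s$, and define

$$Z(v)=\sum_{s=1}^S e^{\eta G_s(v)},\qquad h(v)=\frac1{Z(v)}\sum_{s=1}^S f_s(v)\,e^{\eta G_s(v)} .$$

For a symbol $x$ we have $G_s(vx)=G_s(v)+f_s(v)x$. Also, $e^{\eta z}=\cosh\eta+z\sinh\eta$ for $z=\pm1$. Hence

$$\frac{Z(vx)}{Z(v)}=\cosh\eta+h(v)x\sinh\eta\le e^{\eta h(v)x+\eta^2/2}. \tag{7}$$

The inequality holds because, for fixed $r\in[-1,1]$, the function $\psi(\lambda)=\ln(\cosh\lambda+r\sinh\lambda)$ has $\psi(0)=0$, $\psi'(0)=r$, and $\psi''=1-(\psi')^2\le1$. Since $Z=S$ at the empty word, multiplying (7) along $w$ yields

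$$e^{\eta G_s(w)}\le Z(w)\le S\,e^{\eta G_h(w)+\eta^2|w|/2},$$

which is (6). $\square$

## V. THE INCREMENTAL PARSING PREDICTOR

Incremental parsing [11] reads a sequence from left to right and ends the current phrase as soon as it differs from all earlier phrases. Write $x_1^n=w^{(1)}\cdots w^{(c)}$, where the last phrase may be unfinished. The finished phrases are distinct, so at most $2\sqrt n$ phrases have length $\frac12\log n$ or less. At most $2n/\log n$ phrases are longer. Hence, for $n\ge2$,

$$c\le2\sqrt n+\frac{2n}{\log n}. \tag{8}$$

Let $v_t$ be the part of the current phrase that precedes $x_t$; it is determined by $x_1^{t-1}$. The symbols $x_t$ with $v_t=v$ form the *bin* of the word $v$, whose size we denote by $N(v)$. Each $v_t$ is either empty or one of the first $c-1$ phrases, so at most $c$ bins are occupied.

The IP predictor of [1, Sec. V] runs a separate copy of the counting rule (4) in each bin, and it guesses $x_t$ with the copy belonging to $v_t$. Let $G^{IP}$ be its gain on $x_1^n$, and $\pi^{IP}(x_1^n)$ its expected fraction of errors.

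**Theorem 1:** For every $x_1^n$, every $S\ge1$, and every $k\ge0$,

$$\pi^{IP}(x_1^n)\le\pi_S(x_1^n)+\sqrt{\frac{c\ln S}{2n}}+\frac34\sqrt{\frac cn}, \tag{9}$$

$$\pi^{IP}(x_1^n)\le\mu_k(x_1^n)+\frac{kc}{2n}+\frac34\sqrt{\frac cn}. \tag{10}$$

For fixed $S$ and $k$, both excess terms are $O(1/\sqrt{\log n})$, uniformly in the sequence. In particular, for every infinite sequence $\mathbf x$,

$$\limsup_{n\to\infty}\pi^{IP}(x_1^n)\le\pi(\mathbf x). \tag{11}$$

*Proof:* A tree predictor $h$ that is restarted at each phrase makes the constant guess $h(v)$ throughout bin $v$. Apply Lemma 1 to each occupied bin with $u=h(v)$, and then use the Cauchy–Schwarz inequality. For every $h$, this gives

$$\sum_{i=1}^cG_h(w^{(i)})=\sum_{t=1}^nh(v_t)x_t\le G^{IP}+\frac32\sum_v\sqrt{N(v)}\le G^{IP}+\frac32\sqrt{cn}. \tag{12}$$

Now take a best $S$-state predictor for $x_1^n$, with gain $G^{FS}$, and take $h$ from Lemma 2. Apply (6) to each phrase, with $s$ the state in which the machine enters that phrase. Summing over the phrases and using (12),

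$$G^{FS}\le G^{IP}+\frac32\sqrt{cn}+\frac{c\ln S}{\eta}+\frac{\eta n}{2}.$$

The infimum of the last two terms over $\eta>0$ is $\sqrt{2cn\ln S}$, and (9) follows from (1).

For (10), let $F$ be a best $k$th-order Markov rule. Let $h(v)$ be $F$ applied to the last $k$ symbols of $v$ when $|v|\ge k$, and let $h(v)=0$ otherwise. The guesses of $F$ and $h$ differ at no more than $k$ places in each phrase, so their gains differ by at most $kc$. Now (12) and (1) give (10).

The rate follows from (8). Letting $n\to\infty$ and then $S\to\infty$ in (9) gives (11). $\square$

We close with four comments on the scope of the result.

1) Inequality (10) contains Theorem 4 of [1], including its explicit form [1, (56)], whose last term is at least $\sqrt{c/n}$. It plays no part in the proof of (9) and (11).

2) The direct comparison is also sharper. Combining Theorems 2 and 4 of [1] leaves the terms $kc/(2n)+\sqrt{\ln S/(2(k+1))}$. For fixed $S\ge2$, the best choice of $k$ then gives the rate $O((\log n)^{-1/3})$, whereas (9) gives $O((\log n)^{-1/2})$. The excess in (9) still vanishes when $S$ grows with $n$, provided that $\log S=o(\log n)$.

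3) For a fixed $\mathbf x$, and with fresh randomization at each step, the error indicators are independent and bounded. By the strong law of large numbers, (11) holds with probability one for the actual fraction of errors.

4) The equality of Markov and FS predictability, an auxiliary step in [1], is not needed here, but it follows from Lemma 2 (Appendix A). With a little more work, the term $\frac34\sqrt{c/n}$ in (9) and (10) can be replaced by $7c/n$ (Appendix B). This improves the rate in Theorem 4 of [1] from $O(1/\sqrt{\log n})$ to $O(1/\log n)$.

## APPENDIX A

*Markov Approximation:* We show that

$$\mu_k(x_1^n)\le\pi_S(x_1^n)+\sqrt{\frac{\ln S}{2(k+1)}}+\frac k{2n}. \tag{A.1}$$

This is Theorem 2 of [1] in the form given in [4, (1)]. The boundary term $k/(2n)$, which does not appear in [1], allows for the fact that the state sequence need not be cyclic.

Extend $x_1^n$ periodically, and let a best $S$-state predictor continue to run on the extension. Sum (6) over the $n$ windows $x_t\cdots x_{t+k}$, $1\le t\le n$, with $s=s_t$, and group the terms by their position $j=0,\dots,k$ in the window.

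On the left, position $j$ contributes the gain of the machine over times $j+1,\dots,j+n$, which is at least $n(1-2\pi_S)-2j$. On the right, it contributes the cyclic gain of a randomized Markov rule of order $j\le k$, which is at most $n(1-2\mu_k)$. After division by $n(k+1)$,

$$1-2\pi_S-\frac kn\le1-2\mu_k+\frac{\ln S}{\eta(k+1)}+\frac\eta2 .$$

Taking the infimum over $\eta$ proves (A.1).

Conversely, a Markov rule is a $2^k$-state predictor, so $\pi_{2^k}\le\mu_k$. Letting $n$, $k$, and $S$ tend to infinity in that order gives $\lim_k\limsup_n\mu_k(x_1^n)=\pi(\mathbf x)$. $\square$

## APPENDIX B

*A Bounded Cost per Phrase:* We show that the final term $\frac32\sqrt{cn}$ in (12) can be replaced by $14c$.

In an occupied bin $v$, let $\sigma(v)$ be a most frequent symbol, and let $m(v)$ be the number of occurrences of $-\sigma(v)$. If $j\ge4m(v)+2$, the sum $D$ of the first $j$ symbols of the bin satisfies

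$$\sigma(v)D\ge j-2m(v)\ge\frac{j+2}2\ge\sqrt{j+2},$$

so the next guess (4) equals $\sigma(v)$. The constant $u=\sigma(v)$ is the best one for the bin, and Lemma 1 need only be applied to the first $\min\{N(v),4m(v)+2\}$ symbols. The gain of any constant therefore exceeds that of the counting rule by at most

$$\frac32\sqrt{4m(v)+2}\le3\sqrt{m(v)}+\frac{3}{\sqrt2}. \tag{B.1}$$

Say that a phrase *turns* at $v$ if it begins with $v$ followed by $-\sigma(v)$. Exactly $m(v)$ phrases turn at $v$, so

$$\sum_v\sqrt{m(v)}=\sum_{i=1}^c\ \sum_{v:\,w^{(i)}\text{ turns at }v}\frac1{\sqrt{m(v)}}. \tag{B.2}$$

If a phrase turns at $v$ and later at $v'$, then every phrase that contributes to bin $v'$ turns at $v$. Hence $2m(v')\le N(v')\le m(v)$. Read from the end of a phrase backward, the values of $m$ at its turns are thus at least $1,2,4,\dots$, and each inner sum in (B.2) is at most $\sum_{r\ge0}2^{-r/2}=2+\sqrt2$.

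Summing (B.1) over at most $c$ bins now gives at most $(6+3\sqrt2+3/\sqrt2)\,c<14c$. By (1), this contributes at most $7c/n$ to (9) and (10). $\square$
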